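# A Coding Theorem for Adaptive Coverage in Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

A coverage policy chooses the miscoverage level of a prediction set after seeing the calibration data and the test feature. E-values make every such choice valid, but they also guard against a user who knows the test label, and they pay for this in set size. We determine how much protection is needed. With $n$ i.i.d. calibration points, and in the worst case over policy classes, a policy described by $B$ bits costs as much as a user who is told $B/n$ bits about the test label. One rate–distortion inequality then characterizes the sets that a distribution-free procedure can offer. For at most $n$ levels, the smallest being $\alpha_0$, the characterization is exact up to a relative error $O(\sqrt{\log n/(n\alpha_0)})$ whenever this error is small. A procedure with finite-sample validity attains it. The converse covers all procedures, provided the features have no atoms and $B\ge7\log_2n$. We deduce the number of bits at which e-values become necessary for nested sets, and a closed-form price for conditionally calibrated p-values. The method also gives the exact asymptotic threshold for coverage conditional on a worst-case collection of exponentially many subgroups.

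## 1 INTRODUCTION

Conformal prediction (Vovk et al., 2005) turns any predictor into a set that contains the true label with probability at least $1-\alpha$, whatever the distribution of the data. The level $\alpha$ has to be fixed in advance. Gauthier et al. (2025) remove this restriction. They train a neural network, called a coverage policy, on the calibration set, and let it choose a level $\tilde\alpha$ for each test feature $X$. Their sets satisfy the post-hoc guarantee

$$
\mathbb E\left[\frac{\mathbb 1\{Y\notin \hat C^{\tilde\alpha}(X)\}}{\tilde\alpha}\right]\le1. \tag{1}
$$

These sets come from an e-value and are larger than ordinary conformal sets. The cost is justified by a theorem of Koning (2024): only e-values give (1) for every data-dependent level. That theorem lets the level depend on all the data, which here includes the test label. A coverage policy never sees this label, so less protection might suffice. On the other hand, some policy in the class might predict the label from the feature, and there are only $n$ observations with which to rule this out. The price of adaptive coverage should therefore depend on both the class and the sample size. The class need not be small: the network of Gauthier et al. (2025) has several hundred weights and is trained on 100 points.

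We find this price for i.i.d. data, in the worst case over classes of $2^B$ policies. Imagine a user who sees the test point and picks a level $A$, subject only to $I(A;Y\mid X)\le B/n$ bits. Theorem 2.4 shows that a family of prediction sets can be offered if (1) holds against this user with a small margin, and cannot be offered if (1) fails by that margin. The margin vanishes when $n\alpha_0/\log n\to\infty$, uniformly in the distribution and in $B$. We allow up to $n$ levels, and the converse assumes atomless features and $B\ge7\log_2n$.

This places p-values and e-values on one curve. A p-value that is calibrated given $X$ meets the criterion at rate zero, and nearly meets it when $B\ll n\alpha_0$. For nested non-randomized sets with $K$ levels up to $\alpha_1$, the criterion coincides with the e-value condition once $B\ge n\alpha_1\log_2K$. Section 3 computes the curve between these regimes for calibrated p-values.

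Earlier work on adaptive levels does not identify this curve. Cherian et al. (2024) fit the level on separate data. Sarkar and Kuchibhotla (2023) give coverage simultaneously over constant levels. Koning and van Meer (2025) and Liu et al. (2026) improve the e-value while keeping protection against all users. Hegazy et al. (2025) restrict selection among sets through algorithmic stability. Chugg et al. (2026, Remark 2.7) note that validity could be defined against users intermediate between constant and unrestricted ones. Our theorem says which intermediate user a policy class corresponds to.

The closest lower bounds concern subgroup coverage and testable learning. Barber et al. (2021) give a positive result for classes of small VC dimension, and a negative one for classes that shatter more points than there are observations. Areces et al. (2024) and Duchi (2025) determine rates up to constant or logarithmic factors. Gollakota et al. (2023) characterize testable learning by Rademacher complexity, up to a quadratic gap in sample size. Those results apply to each class. Ours concern the worst class of a given size, for which we obtain the exact threshold, also for subgroup coverage (Theorem 3.2).

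Several of our tools are classical. The upper bound uses the single-letter argument of rate–distortion theory (Cover and Thomas, 2006), which Masiha et al. (2021) applied to generalization error. The converse uses soft covering (Wyner, 1975; Han and Verdú, 1993; Cuff, 2013). Our contribution is to show that the resulting information constraint is both sufficient and necessary for distribution-free validity, over all procedures and at finite sample sizes.

## 2 METHOD

The calibration set $D=(Z_1,\dots,Z_n)$, with $Z_i=(X_i,Y_i)$, and the test point $Z=(X,Y)$ are i.i.d. from a distribution $P$ on a product $\mathcal X\times\mathcal Y$ of standard Borel spaces. The available levels form a set $\mathcal A\subset(0,1]$ of $K<\infty$ elements, with minimum $\alpha_0$ and maximum $\alpha_1$. Logarithms and information are in natural units unless stated otherwise.

### 2.1 Menus and Post-hoc Validity

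**Definition 2.1 (Menu).** A *menu* is a family $m=(m_a)_{a\in\mathcal A}$ of measurable functions $m_a:\mathcal X\times\mathcal Y\to[0,1]$. The value $m_a(x,y)$ is the probability that the level-$a$ set at $x$ omits $y$. Its *loss* is $\ell_m(a,z)=m_a(z)/a$.

Non-randomized sets correspond to binary menus, $m_a(x,y)=\mathbb 1\{y\notin C^a(x)\}$. Otherwise the set is drawn after the level is chosen. The menu $m\equiv0$ always returns all of $\mathcal Y$.

**Definition 2.2 (Validity for a class).** A *policy* is a measurable map $\pi:\mathcal X\to\mathcal A$. A *$B$-bit class* is a nonempty set $\Pi$ of at most $2^B$ policies, fixed before $D$ is drawn. A *procedure* maps $D$ to a menu $\hat m$, and a *training rule* maps $(D,\hat m)$ to some $\hat\pi\in\Pi$. Both are measurable and may be randomized. The procedure is *valid for $\Pi$* if

$$\mathbb E\,\ell_{\hat m}(\hat\pi(X),Z)\le1$$

for every distribution and every training rule.

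This is guarantee (1), with no restriction on how the policy is trained or tuned. For a neural policy, $B$ counts the bits that store its weights and any calibration summary it takes as input.

### 2.2 Risk Against a Partly Informed User

A *channel* $Q(a\mid z)$ generates a random level $A\in\mathcal A$ from $Z\sim P$.

**Definition 2.3 (Risk at rate $r$).** For a menu $m$ and $r\ge0$, let

$$
R_r(m)=\sup\left\{\mathbb E\,\frac{m_A(X,Y)}{A}\ :\ I(A;Y\mid X)\le r\right\},
$$

where the supremum is over channels.

Up to sign, $R_r(m)$ is a conditional distortion–rate function. It depends on $P$, but involves only one observation and no policy class.

### 2.3 The Coding Theorem

For a class $\Pi$ and a menu $m$, define

$$
\hat\rho(m)=\max_{\pi\in\Pi}\frac1n\sum_{i=1}^n\ell_m(\pi(X_i),Z_i),
\qquad
\tau=\sqrt{\frac{\log n}{n\alpha_0}}.
$$

Algorithm 1 screens candidate menus by a test, in the manner of Angelopoulos et al. (2021).

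> **Algorithm 1: Screening Menus Against a Policy Class**
>
> **Input:** calibration set $D$, class $\Pi$, at most $n$ candidate menus chosen independently of $D$.
>
> **Step 1.** Accept each candidate $m$ with $\hat\rho(m)\le1-3\tau$.
>
> **Step 2.** Return any accepted candidate, or $m\equiv0$ if there is none.

To express what is wanted from the sets, call a nonempty convex set $\mathcal S$ of menus a *specification*. It may be a single menu, or all menus that meet a size budget at each level. The *average menu* of a procedure is $\mathbb E\,\hat m$, with $D$ drawn from $P$.

**Theorem 2.4 (Coding theorem).** *Assume $n\ge2$, $K\le n$ and $\tau\le1/32$. Fix a distribution $P$, a specification $\mathcal S$ and an integer $B\ge0$. Set*

$$r=\frac{B\log2}{n},\qquad c=\inf_{m\in\mathcal S}R_r(m).$$

*(i) (Achievability) For every $B$-bit class, Algorithm 1 is valid. Under $P$, it accepts any given candidate with $R_r(m)\le1-16\tau$ with probability at least $1-1/n$. Hence, if $c<1-16\tau$, some valid procedure returns a member of $\mathcal S$ with probability at least $1-1/n$ under $P$.*

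*(ii) (Converse) Suppose that $c\ge1+16\tau$, that $X$ has no atoms, and that $B\ge7\log_2n$. Then there is a $B$-bit class for which no valid procedure returns a member of $\mathcal S$ with probability at least $1-1/n$ under $P$, and no valid procedure has its average menu in $\mathcal S$.*

The proof is in Appendix A. The class in (ii) consists of the policies

$$
\pi_\theta(x)=q\big(x,\langle\theta,\xi(x)\rangle\bmod1\big),\qquad\theta\in\{0,1\}^B\setminus\{0\}, \tag{2}
$$

where the feature map $\xi$ and the nonlinearity $q$ are fixed. They depend on $P$ and $\mathcal S$, but not on the procedure. For each $\theta$ we build a distribution under which $\pi_\theta$ carries up to $r$ nats about the label. The mixture over $\theta$ cannot be distinguished from $P$ with $n$ observations, so a valid procedure must act as if such a policy existed.

**Remark 2.5 (Seeing the trained policy).** For $\mathcal S=\{m\}$, the class in (ii) also defeats procedures that are shown a policy $\hat\pi$, trained on $D$, before they choose the menu. No valid procedure of this kind returns $m$ with probability at least $1-1/n$ under $P$ for every training rule.

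The theorem determines the best possible set size, and this size can be reached without knowing $P$. For a finite measure $\nu$ on $\mathcal Y$, let

$$
\mathrm{Size}(m)=\frac1K\sum_{a}\mathbb E\int(1-m_a(X,y))\,\nu(dy),
\qquad
V_r(P)=\inf\{\mathrm{Size}(m):R_r(m)\le1\}.
$$

**Corollary 2.6 (Optimal size).** *Fix $\mathcal A$ and $\nu$, and let $B_n\log2/n\to r\in[0,\infty)$. For any $B_n$-bit classes there are procedures, valid for each $n$, such that*

$$\limsup_n\mathbb E\,\mathrm{Size}(\hat m)\le V_r(P)\quad\text{for every }P.$$

*If $X$ has no atoms under $P$ and $B_n\ge7\log_2n$, there are $B_n$-bit classes for which all valid procedures satisfy $\liminf_n\mathbb E\,\mathrm{Size}(\hat m)\ge V_r(P)$.*

A practitioner may prefer to keep given sets and inflate the reported level. The optimal inflation factor is again $R_r$.

**Proposition 2.7 (Inflating the level).** *Fix a menu $m$ and let $r=B\log2/n$. For any $B$-bit class, put*

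$$\hat c=\frac{n\hat\rho(m)+1/\alpha_0}{n+1}.$$

*Using the set of level $\hat\pi(X)$ and reporting $\tilde\alpha=\hat c\,\hat\pi(X)$ satisfies (1) for every distribution and training rule. Moreover,*

$$\mathbb E\,\hat c\le R_r(m)+\frac1{(n+1)\alpha_0}.$$

*Under the assumptions on $n,K,\tau,X,B$ in Theorem 2.4(ii), there is a $B$-bit class for which every positive factor $c'(D)$ with the same validity property has $\mathbb E\max(c',1)\ge R_r(m)/(1+16\tau)$.*

Both results are proved in Appendix B.

### 2.4 When Are E-Values Necessary?

At the two ends of the curve,

$$
R_0(m)=\mathbb E\max_a\frac{\mathbb E[m_a(Z)\mid X]}a,
\qquad
R_\infty(m)=\mathbb E\max_a\frac{m_a(Z)}a .
$$

Sets with conditional coverage given $X$ satisfy $R_0\le1$. The inequality $R_\infty(m)\le1$ holds exactly when $m_a\le aE$ for all $a$, for some nonnegative $E$ with $\mathbb E\,E(Z)\le1$. For binary menus, this says that $C^a(x)$ contains the e-value set $\{y:E(x,y)<1/a\}$.

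Since $I(A;Y\mid X)\le\log K$, every menu has $R_r=R_\infty$ for $r\ge\log K$. For nested sets the transition comes much earlier, at a rate that we can identify.

**Proposition 2.8 (Critical rate).** *Let $m$ be binary and nondecreasing in $a$. Suppose the event $M=\{m_{\alpha_1}(Z)=1\}$ has positive probability, and on $M$ let $A^*$ be the smallest level at which $Y$ is omitted. Then*

$$R_r(m)=R_\infty(m)\iff r\ge\mathbb P(M)\,H(A^*\mid X,M),$$

*where $H(A^*\mid X,M)$ is the conditional entropy given $X$ under $\mathbb P(\cdot\mid M)$. In particular, for $r\ge\alpha_1\log K$, the conditions $R_r(m)\le1$ and $R_\infty(m)\le1$ are equivalent.*

The proof is in Appendix C. The policy's description length should thus be compared with the number of *miscovered* calibration points. With $\log_2K$ bits for each such point, the worst policy class is as costly as a user who knows the label.

## 3 EVALUATION

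We evaluate the criterion in two settings. All numbers come from the formulas, and the proofs are in Appendices D and E.

First, consider sets built from a conditionally calibrated p-value.

**Theorem 3.1 (Price for calibrated p-values).** *Suppose $U=u(X,Y)$ is uniform on $[0,1]$ and independent of $X$, and let $m_a=\mathbb 1\{u\le a\}$. Suppose consecutive levels have ratio at most $1+\gamma$. For $r>0$, define*

$$
\Psi(r)=1+\inf_{t>0}\frac1{2t}\left(r+\int_{\alpha_0}^{\alpha_1}h(t/v)\,dv\right),
\qquad
h(x)=\log\frac{\sinh x}x+x\coth x-1 .
$$

*Then $\Psi(r)/(1+\gamma)\le R_r(m)\le\Psi(r)$. Furthermore,*

$$
\Psi(r)\le1+\min\left\{\sqrt{\frac r{2\alpha_0}},\ \log\frac{\alpha_1}{\alpha_0}\right\},
$$

*and $\Psi(r)=\log(r/\alpha_0)+O(1)$ for $\alpha_0\le r\le\alpha_1$, with an absolute constant.*

On a fine grid of levels from 1% to 50%, e-value protection inflates the reported level by about $1+\log50\approx4.9$. With $n=10^5$ and $B=1000$, Proposition 2.7 gives an expected inflation below $1.6$.

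For the levels 1%, 5% and 10%, the e-value factor is $2.3$, and $A^*$ has law $(0.1,0.4,0.5)$. By Proposition 2.8, $R_r$ reaches $2.3$ at $B\approx0.136\,n$, and not before.

Second, consider the subgroup guarantee of Barber et al. (2021). Fix $\alpha,\delta\in(0,1)$. A menu is now a single function $m$. A procedure is *valid for a collection $\mathcal G$* of subsets of $\mathcal X$ if, under every distribution,

$$\mathbb E[\hat m(Z)\mid X\in G]\le\alpha\quad\text{for all }G\in\mathcal G\text{ with }\mathbb P(X\in G)\ge\delta .$$

Define

$$
T_r(m)=\sup\big\{\mathbb E[m(Z)\mid A=1]:A\in\{0,1\},\ \mathbb P(A=1)\ge\delta,\ I(A;Y\mid X)\le r\big\}.
$$

**Theorem 3.2 (Subgroup coverage).** *Fix $P$, $r>0$ and a specification $\mathcal S$, and let $c=\inf_{m\in\mathcal S}T_r(m)$.*

*(i) If $c<\alpha$, then for any collections with $|\mathcal G_n|\le e^{nr}$ there are valid procedures that return a member of $\mathcal S$ with probability tending to one under $P$.*

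*(ii) If $c>\alpha$ and $X$ has no atoms, there are collections with $|\mathcal G_n|\le e^{nr}$ for which this is impossible. For these collections and all large $n$, no valid procedure has its average menu in $\mathcal S$.*

*(iii) Let $m$ be binary with $p=\mathbb E\,m(Z)\in(\alpha\delta,\alpha)$. With $H_2$ the binary entropy in nats, put*

$$J(p)=H_2(p)-\delta H_2(\alpha)-(1-\delta)H_2\!\left(\frac{p-\alpha\delta}{1-\delta}\right).$$

*If $r>J(p)$, then $T_r(m)>\alpha$. If $r<J(p)$ and $m(Z)$ is independent of $X$, then $T_r(m)<\alpha$.*

Marginal miscoverage $\alpha\delta$ is the trivial way to cover all subgroups. The function $J$ decreases from $H_2(\alpha\delta)-\delta H_2(\alpha)$ at $p=\alpha\delta$ to zero at $p=\alpha$. For $\alpha=\delta=0.1$ and atomless features, a suitable collection of $2^{0.034n}$ subgroups therefore rules out any given non-randomized set with miscoverage above the trivial 1%.

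## 4 CONCLUSION

For i.i.d. data with atomless features, and in the range of Theorem 2.4, the worst-case price of adaptive coverage is governed by the number of bits in the policy per calibration point. Small policy classes can use sets close to those of conditionally calibrated p-values. Large classes can force e-values, even though their policies never see the test label.

Three limitations remain. The converse concerns the worst class of a given size, and a particular architecture may be cheaper. Our procedures use independence, whereas conformal e-values need only exchangeability. Finally, computing $\hat\rho$ may be expensive. Any upper bound on it preserves validity, but may lose optimality.

# Supplementary Materials

Throughout, $L=1/\alpha_0$, so losses lie in $[0,L]$. For a channel $Q$ we write

$$
\langle Q,m\rangle=\mathbb E\,\ell_m(A,Z),\qquad I(Q)=I(A;Y\mid X),\qquad\mu(a\mid x)=\int Q(a\mid x,y)\,P(dy\mid x).
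$$

Let $w(z,a)=Q(a\mid z)/\mu(a\mid x)$, with $w=1$ where $\mu(a\mid x)=0$. Then $I(Q)=\mathbb E\log w(Z,A)$, and

$$
\int w(x,y,a)\,P(dy\mid x)=1\ \text{ for all }x,a,
\qquad
\sum_a\mu(a\mid X)\,w(Z,a)=1\ \text{ a.s.} \tag{3}
$$

## A PROOF OF THEOREM 2.4

The assumptions give $n\tau^2/L=\log n$ and $1/n\le L/n\le\tau^2\le\tau/32$. We use the following standard results.

- **Minimax theorem** (Sion, 1958). A real function on a product of compact convex sets has a saddle point if it is convex and lower semicontinuous in its first argument, and concave and upper semicontinuous in its second.
- **Chernoff's bound.** The average of $n$ i.i.d. variables in $[0,L]$ with mean $p$ is at most $p-d$ with probability at most $\exp(-nd^2/(2Lp))$.
- **Bernstein's inequality.** The average of $n$ centered i.i.d. variables, bounded above by $L$ and with variance at most $v$, exceeds $d$ with probability at most $\exp(-nd^2/(2v+2Ld/3))$.
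- **Self-bounding inequality** (Boucheron et al., 2013, Theorem 6.12). Let $S$ be a function of independent variables, and let $S_i$ be a function of all but the $i$-th. If $0\le S-S_i\le1$ and $\sum_i(S-S_i)\le S$, then $\mathbb P(S\ge\mathbb ES+d)\le\exp(-d^2/(2\mathbb ES+2d/3))$.

### A.1 Properties of the Risk

Channels form a closed, bounded, convex subset of $L^2(P)^K$, which is therefore weakly compact. The map $Q\mapsto I(Q)=H(A\mid X)-H(A\mid Z)$ is convex and norm-continuous, hence weakly lower semicontinuous. It follows that the supremum defining $R_r(m)$ is attained, and that $r\mapsto R_r(m)$ is nondecreasing and concave. Also,

$$
|R_r(m)-R_r(m')|\le L\sum_a\mathbb E|m_a(Z)-m'_a(Z)|. \tag{4}
$$

**Lemma A.1.** *(a) For $r,s\ge0$, we have $\sqrt{R_{r+s}(m)}\le\sqrt{R_r(m)}+\sqrt{Ls}$.*

*(b) If $|\Pi|\le e^{nr}$, then $\mathbb E\,\hat\rho(m)\le R_r(m)$. The same holds with any bounded loss in place of $\ell_m$.*

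*Proof.* (a) Let $I(Q)\le s$. The marginal $\mu$ is itself a channel, with zero information. Squared Hellinger distance is at most relative entropy, so the triangle inequality gives

$$
\sqrt{\langle Q,m\rangle}\le\sqrt{\langle\mu,m\rangle}+\Big(L\,\mathbb E\sum_a\big(\sqrt{Q(a\mid Z)}-\sqrt{\mu(a\mid X)}\big)^2\Big)^{1/2}\le\sqrt{R_0}+\sqrt{Ls}.
$$

By concavity, $R_{r+s}-R_r\le R_s-R_0\le2\sqrt{R_rLs}+Ls$, which proves (a).

(b) Let $A_i$ be the value at $X_i$ of a policy attaining $\hat\rho(m)$. Given $X^n=(X_1,\dots,X_n)$, the vector $A^n$ takes at most $e^{nr}$ values and the labels are independent. Hence

$$
nr\ge I(A^n;Y^n\mid X^n)\ge\sum_iI(A_i;Y_i\mid X^n)\ge\sum_iI(A_i;Y_i\mid X_i).
$$

The last step holds because the other features are independent of $Z_i$. With $r_i=I(A_i;Y_i\mid X_i)$, concavity gives $\mathbb E\hat\rho(m)\le\frac1n\sum_iR_{r_i}(m)\le R_r(m)$. Only boundedness of the loss was used. ∎

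### A.2 Achievability

Fix any distribution and let $\rho(m)=\max_{\pi\in\Pi}\mathbb E\,\ell_m(\pi(X),Z)$. The test point is independent of $(\hat m,\hat\pi)$, so every training rule has risk at most $\mathbb E\rho(\hat m)$.

Suppose a candidate has $p=\rho(m)>1-1/n$. If it is accepted, the fixed policy attaining $p$ has empirical loss at most $1-3\tau$. The ratio $(p-1+3\tau)^2/p$ increases with $p$ in this range, so it is at least $(3\tau-1/n)^2\ge8\tau^2$. By Chernoff's bound, the candidate is accepted with probability at most $n^{-4}$. A union bound over the candidates gives

$$\mathbb E\rho(\hat m)\le1-1/n+Ln^{-3}\le1.$$

Thus Algorithm 1 is valid.

Now let $R_r(m)\le1-16\tau$ under $P$, and put $S=n\hat\rho(m)/L$. Let $S_i$ be the same maximum with the $i$-th summand removed. Then $S-S_i$ lies between zero and the $i$-th summand of the maximizing policy, so $S$ is self-bounding. Lemma A.1(b) gives $\mathbb ES\le(1-16\tau)n/L$. Taking $d=13\tau n/L$ bounds the rejection probability by $\exp(-169\,n\tau^2/(3L))\le1/n$. This proves (i).

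### A.3 Hiding an Informed Policy

**Lemma A.2.** *Suppose $X$ has no atoms. Fix a channel $Q$ with values in a set of size $K$, an integer $B\ge1$, and numbers $t\in\mathbb R$ and $\zeta>0$. Let $N=2^B-1$ and*

$$
\Delta=2\,\mathbb P\Big(\sum_{i=1}^n\log w(Z_i,A_i)>t\Big)+\sqrt{\frac{Ke^t}N},
$$

*where the $(Z_i,A_i)$ are i.i.d. from $P\otimes Q$. There are $N$ policies $\pi_\theta$ of the form (2), and distributions $P_\theta$ with the same feature marginal as $P$, with the following properties.*

*(a) For all $\theta$ and $a$, $|\mathbb P(\pi_\theta(X)=a)-\mathbb P(A=a)|\le\zeta$.*

*(b) For every measurable $F$ with $|F|\le1$,*

$$
\Big|\frac1N\sum_\theta\mathbb E_{P_\theta}F(D,\pi_\theta(X),Z)-\mathbb E\,F(D,A,Z)\Big|\le\Delta+\zeta .
$$

*In the last expectation, $D\sim P^n$ is independent of $(Z,A)\sim P\otimes Q$.*

*Proof.* Let $q(x,\cdot)$ be the quantile function of $\mu(\cdot\mid x)$. For a map $\xi:\mathcal X\to[0,1)^B$, to be chosen below, define $\pi_\theta$ by (2) and set

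$$P_\theta(dz)=w(z,\pi_\theta(x))\,P(dz).$$

By (3), this is a distribution with the same feature marginal as $P$.

Write $X_{n+1}=X$. For vectors $\xi_1,\dots,\xi_{n+1}\in[0,1)^B$, put

$$
A_{\theta,i}=q(X_i,\langle\theta,\xi_i\rangle\bmod1),\qquad\Lambda_\theta=\prod_{i=1}^nw(Z_i,A_{\theta,i}),
$$

$$
W_a=\frac1N\sum_\theta\Lambda_\theta\mathbb 1\{A_{\theta,n+1}=a\},\qquad\Gamma=\sum_a|W_a-\mu(a\mid X)|.
$$

When $\xi_i=\xi(X_i)$, the average over $\theta$ in (b) equals

$$
\mathbb E_P\sum_aW_a\int w(X,y,a)\,F(D,a,X,y)\,P(dy\mid X).
$$

The other term in (b) is the same expression with $\mu(a\mid X)$ in place of $W_a$. By (3), their difference is at most $\mathbb E_P\Gamma$ in absolute value. It remains to choose $\xi$ so that this is small.

*Step 1: independent uniform vectors.* Suppose first that the $\xi_i$ are i.i.d. uniform on $[0,1)^B$ and independent of the data. Distinct nonzero $\theta,\theta'\in\{0,1\}^B$ are linearly independent. All nontrivial Fourier coefficients of $(\langle\theta,\xi_i\rangle,\langle\theta',\xi_i\rangle)\bmod1$ therefore vanish, and this pair is uniform on the square.

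Consequently, given the data, the vectors $(A_{\theta,i})_i$ are pairwise independent as $\theta$ varies. Each has independent coordinates with laws $\mu(\cdot\mid X_i)$. By (3), $W_a$ has conditional mean $\mu(a\mid X)$.

Split each summand of $W_a$ according to whether $\Lambda_\theta\le e^t$, and center the two parts by their conditional means. The average of the first parts has conditional variance at most $e^t\mu(a\mid X)/N$. These parts contribute at most $\sqrt{Ke^t/N}$ to $\mathbb E\Gamma$, by Cauchy–Schwarz. The second parts contribute at most $2\,\mathbb E[\Lambda_\theta\mathbb 1\{\Lambda_\theta>e^t\}]$. Weighting by $\Lambda_\theta$ makes $(Z_i,A_{\theta,i})_{i\le n}$ i.i.d. from $P\otimes Q$. Hence $\mathbb E\Gamma\le\Delta$.

*Step 2: finitely many digits.* Truncate each coordinate of each $\xi_i$ to $k$ binary digits. Almost surely, no value $\langle\theta,\xi_i\rangle\bmod1$ is zero or a jump of $q(X_i,\cdot)$. Truncation therefore leaves all the $A_{\theta,i}$ unchanged for $k$ large enough. Moreover,

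$$\Gamma\le1+\prod_{i\le n}\sum_aw(Z_i,a),$$

which is integrable. By dominated convergence, $\mathbb E\Gamma\le\Delta+\zeta/2$ for large $k$.

*Step 3: taking the digits from the feature.* As $X$ has no atoms, some measurable function $v(X)$ is uniform on $[0,1)$. Form $\xi^{(j)}(x)$ by cutting the binary digits $j+1,\dots,j+kB$ of $v(x)$ into $B$ blocks of length $k$. For every integrable $g$ and every possible value $s$,

$$
\mathbb E\big[g(Z)\mathbb 1\{\xi^{(j)}(X)=s\}\big]\longrightarrow2^{-kB}\,\mathbb E\,g(Z)\qquad(j\to\infty).
$$

Indeed, $\mathbb E[g(Z)\mid v(X)]$ is an $L^1$ limit of functions of the first $j$ digits, and these are independent of the later digits.

Sums of products are dense in $L^1(P^{n+1})$, so the analogous limit holds jointly for the $n+1$ observations. The vector $(\xi_1,\dots,\xi_{n+1})$ takes finitely many values. With $\xi_i=\xi^{(j)}(X_i)$, the expectation of $\Gamma$ therefore tends to its value in Step 2.

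The same two limits send $\mathbb P(\pi_\theta(X)=a)$ to $\mathbb P(A=a)$ for each $\theta$ and $a$. Choosing $k$ and then $j$ large, and setting $\xi=\xi^{(j)}$, proves (a) and (b). ∎

### A.4 Converse

We need one channel that has high risk against all of $\mathcal S$ and whose information density concentrates. A minimax problem with a logarithmic barrier supplies both properties.

Let $r'=r-6(\log n)/n>0$ and $c'=\inf_{m\in\mathcal S}R_{r'}(m)$. Since $\sqrt{1+16\tau}\ge1+7\tau$, Lemma A.1(a) gives

$$c'\ge(1+7\tau-\sqrt6\,\tau)^2\ge1+8\tau.$$

Put $\eta=4\tau c'$. The closure $\overline{\mathcal S}$ in $L^2(P)^K$ is convex and weakly compact. By (4), the infimum of $R_{r'}$ over it is still $c'$. Consider

$$
f(m,\lambda;Q)=\langle Q,m\rangle+\lambda\,(r'-I(Q))-\eta\log\lambda,
\qquad m\in\overline{\mathcal S},\quad\frac\eta{2r'}\le\lambda\le\frac{L+2\eta}{r'},
$$

minimized over $(m,\lambda)$ and maximized over channels. By the minimax theorem it has a saddle point, which we denote by $(m^*,\lambda;Q)$. Let

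$$\rho^*=\langle Q,m^*\rangle=\min_{m\in\overline{\mathcal S}}\langle Q,m\rangle .$$

*Step 1: the form of the channel.* Define

$$
\psi(z)=\lambda\log\sum_a\mu(a\mid x)e^{\ell_{m^*}(a,z)/\lambda}\in[0,L],
\qquad
Q'(a\mid z)=\mu(a\mid x)e^{(\ell_{m^*}(a,z)-\psi(z))/\lambda}.
$$

Direct calculation, together with $I(Q')\le\mathbb E\,\mathrm{KL}(Q'\|\mu)$, gives

$$
\langle Q,m^*\rangle-\lambda I(Q)=\mathbb E\psi-\lambda\,\mathbb E\,\mathrm{KL}(Q\|Q'),
\qquad
\langle Q',m^*\rangle-\lambda I(Q')\ge\mathbb E\psi .
$$

Optimality forces $Q=Q'$ almost everywhere. Hence, almost surely under $P\otimes Q$,

$$
\lambda\log w(Z,A)=\ell_{m^*}(A,Z)-\psi(Z),
\qquad\text{and}\qquad
0\le\lambda I(Q)=\rho^*-\mathbb E\psi\le L. \tag{5}
$$

*Step 2: its risk.* The derivative of $f$ in $\lambda$ has the sign of $\lambda(r'-I(Q))-\eta$. If $\lambda$ were the lower endpoint, this would be negative. If $\lambda$ were the upper endpoint, it would be positive by (5). Both cases contradict minimality, so

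$$\lambda(r'-I(Q))=\eta. \tag{6}$$

In particular $I(Q)<r'$, which gives $\rho^*\le c'$. For any channel $Q''$ with $I(Q'')\le r'$, optimality of $Q$ and (6) give $\langle Q'',m^*\rangle\le\rho^*+\eta$. Thus $c'\le\rho^*+\eta$, and

$$\rho^*\ge(1-4\tau)(1+8\tau)\ge1+2\tau. \tag{7}$$

*Step 3: concentration.* By (5), the variable $\lambda\log w(Z,A)$ is at most $L$ and has nonnegative mean. Its second moment is at most $L(\rho^*+\mathbb E\psi)\le2Lc'$. By (6) and Bernstein's inequality,

$$
\mathbb P\Big(\sum_i\log w(Z_i,A_i)>nr'\Big)
\le\exp\Big(-\frac{n\eta^2}{4Lc'+2L\eta/3}\Big)
\le\exp\Big(-\frac{16n\tau^2}{5L}\Big)\le n^{-3}.
$$

Also $Ke^{nr'}/(2^B-1)\le2n^{-5}$. Apply Lemma A.2 with $t=nr'$ and $\zeta=n^{-2}$. It gives a $B$-bit class with $\Delta+\zeta\le3n^{-2}$.

*Step 4: the contradiction.* Take a procedure that is valid for this class. Apply its guarantee under $P_\theta$ with the constant training rule $\pi_\theta$, and average over $\theta$. Use Lemma A.2(b) with $F=\ell_{\hat m}/L$, averaged over any internal randomness. Under $P$, we obtain

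$$\mathbb E\langle Q,\hat m\rangle\le1+3Ln^{-2}\le1+\tau .$$

Suppose the average menu belongs to $\mathcal S$, or that $\hat m\in\mathcal S$ with probability at least $1-1/n$. In either case, (7) gives

$$\mathbb E\langle Q,\hat m\rangle\ge(1-1/n)(1+2\tau)>1+\tau .$$

This contradiction proves (ii). ∎

*Proof of Remark 2.5.* Consider the mixture in which $\theta$ is uniform and $D\sim P_\theta^n$. Let the training rule draw $\theta$ from its posterior given $D$, choosing arbitrarily where the posterior is undefined. Suppose that, with this rule, the procedure fails to return $m$ with probability at most $1/n$ under $P$. By Lemma A.2(b), it fails with probability at most $1/n+3n^{-2}$ under the mixture.

Under the mixture, the posterior draw and the true $\theta$ have the same joint law with $D$. Averaging the guarantees for the constant rules therefore gives

$$1\ge\rho^*-3Ln^{-2}-L(1/n+3n^{-2})\ge1+2\tau-7\tau^2>1,$$

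a contradiction. ∎

## B PROOFS OF COROLLARY 2.6 AND PROPOSITION 2.7

*Proof of Corollary 2.6.* Write $r_n=B_n\log2/n$, and $\tau_n$ for $\tau$. Fix a countable algebra generating the Borel sets of $\mathcal X\times\mathcal Y$. Enumerate the rational-valued menus that are simple functions over this algebra. For every $P$, they are dense among menus in $L^1(P+P_X\otimes\nu)^K$.

Run Algorithm 1 on the first $n$ of them, and return the accepted menu of smallest empirical size. For the finitely many $n$ to which Theorem 2.4 does not apply, return $m\equiv0$.

Given $\zeta>0$, slightly scale down a near-optimal menu and approximate it, using (4). This yields a listed menu with $R_r(m)<1$ and $\mathrm{Size}(m)\le V_r(P)+\zeta$. Lemma A.1(a) gives $R_{r_n}(m)\to R_r(m)$, so this menu is accepted with probability tending to one. By Hoeffding's inequality and a union bound, the largest error among the $n$ empirical sizes tends to zero in probability. Sizes are bounded by $\nu(\mathcal Y)$, so the upper bound follows.

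For the lower bound, define $\gamma_n\to0$ by

$$\sqrt{1+\gamma_n}=\sqrt{1+16\tau_n}+\sqrt{L|r-r_n|}.$$

If $R_{r_n}(m)<1+16\tau_n$, then $R_r(m/(1+\gamma_n))\le1$, and so $\mathrm{Size}(m)\ge V_r(P)-\gamma_n\nu(\mathcal Y)$. The convex set of menus with size strictly below this bound is therefore empty or satisfies the hypothesis of Theorem 2.4(ii). Since $\mathbb E\,\mathrm{Size}(\hat m)$ is the size of the average menu, the claim follows. ∎

*Proof of Proposition 2.7.* Fix a distribution, let $\pi^*$ maximize the population loss, and write $s(z)=\ell_m(\pi^*(x),z)$. Conditioning on $D$ and $\hat\pi$ gives the first inequality in

$$
\mathbb E\,\frac{\ell_m(\hat\pi(X),Z)}{\hat c}
\le\mathbb E\,\frac{s(Z)}{\hat c}
\le\mathbb E\,\frac{(n+1)s(Z)}{\sum_is(Z_i)+s(Z)}\le1,
$$

where $0/0=0$. The last ratio is the soft-rank e-variable (Wang and Ramdas, 2022), whose mean is at most one by exchangeability. The bound on $\mathbb E\hat c$ follows from Lemma A.1(b).

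For the converse we may assume $R_r(m)\ge1+16\tau$. Apply Theorem 2.4(ii) to

$$\mathcal S=\{\kappa m:(1+16\tau)/R_r(m)\le\kappa\le1\}.$$

The procedure $\hat m=m/\max(c',1)$ is valid, so $\mathbb E[1/\max(c',1)]<(1+16\tau)/R_r(m)$. Jensen's inequality completes the proof. ∎

## C PROOF OF PROPOSITION 2.8

On $M$, the unique maximizer of $m_a(Z)/a$ is $A^*$. Outside $M$, all losses vanish. A channel therefore attains $R_\infty(m)$ exactly when $A=A^*$ almost surely on $M$. For such a channel, the chain rule gives

$$I(A;Y\mid X)\ge I(A;Y\mid X,\mathbb 1_M)\ge\mathbb P(M)\,H(A^*\mid X,M).$$

Both inequalities are equalities if, outside $M$, we draw $A$ from the law of $A^*$ given $X$ and $M$. Since the supremum defining $R_r(m)$ is attained, the first claim follows.

If $R_r(m)\le1$, the constant channel $A=\alpha_1$ gives $\mathbb P(M)\le\alpha_1$. The critical rate is then at most $\alpha_1\log K$, which proves the second claim. ∎

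## D PROOF OF THEOREM 3.1

Let $\Phi(r)$ be the supremum of $\mathbb E[\mathbb 1\{U\le A\}/A]$ over all $A\in[\alpha_0,\alpha_1]$ with $I(A;U)\le r$. Since $U$ is independent of $X$,

$$I(A;U)\le I(A;U\mid X)\le I(A;Y\mid X),$$

with equality when $A$ is generated from $U$ alone. Rounding $A$ up to the next level does not increase information, and reduces the loss by a factor of at most $1+\gamma$. Hence $\Phi(r)/(1+\gamma)\le R_r(m)\le\Phi(r)$. We show that $\Phi=\Psi$.

The function $\Phi$ is bounded, nondecreasing and concave. Concave duality and the Gibbs variational formula give, for $r>0$,

$$
\Phi(r)=\inf_{\beta>0}\frac{r+F(\beta)}\beta,
\qquad
F(\beta)=\sup_\mu\int_0^{\alpha_1}\log N_\mu(v)\,dv .
$$

Here $\mu$ ranges over distributions on $[\alpha_0,\alpha_1]$, and

$$N_\mu(v)=1+\int\mathbb 1\{v\le a\}\,(e^{\beta/a}-1)\,\mu(da).$$

Put $t=\beta/2$ and $\varphi(a)=1/(e^{\beta/a}-1)$. Then $\beta\varphi'(v)=\big((t/v)/\sinh(t/v)\big)^2$ increases with $v$, and $\varphi(0+)=0$. Define

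$$
g(v)=\begin{cases}\varphi(\alpha_0)/\alpha_0,&0\le v\le\alpha_0,\\ \varphi'(v),&\alpha_0<v\le\alpha_1,\end{cases}
\qquad
\kappa=\frac{1+\varphi(\alpha_1)}{\alpha_1}.
$$

The function $g$ is nondecreasing, and $\int_0^ag=\varphi(a)$ for $a\in[\alpha_0,\alpha_1]$. By Fubini's theorem, $\int_0^{\alpha_1}N_\mu g=\alpha_1\kappa$ for every $\mu$. Jensen's inequality yields

$$F(\beta)\le\int_0^{\alpha_1}\log\frac\kappa{g(v)}\,dv. \tag{8}$$

To see that this is attained, note that $g(\alpha_1)=\kappa\,\varphi(\alpha_1)\beta/\alpha_1\le\kappa$. Thus $\kappa/g-1$ is nonnegative, nonincreasing, left-continuous and constant on $[0,\alpha_0]$. It equals $\sigma([v,\alpha_1])$ for a finite measure $\sigma$ on $[\alpha_0,\alpha_1]$. The measure $\mu=\varphi\sigma$ has mass $\int_0^{\alpha_1}(\kappa-g)=1$ and satisfies $N_\mu=\kappa/g$. Hence (8) is an equality.

With $s(x)=\log(\sinh x/x)$, we have

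$$
\log(\beta\kappa)=\frac t{\alpha_1}-s\Big(\frac t{\alpha_1}\Big),
\qquad
-\log(\beta g(v))=\begin{cases}t/\alpha_0+s(t/\alpha_0),&v\le\alpha_0,\\2s(t/v),&v>\alpha_0.\end{cases}
$$

Therefore

$$
F(2t)=2t+\alpha_0s(t/\alpha_0)-\alpha_1s(t/\alpha_1)+2\int_{\alpha_0}^{\alpha_1}s(t/v)\,dv
=2t+\int_{\alpha_0}^{\alpha_1}h(t/v)\,dv .
$$

The last step follows by differentiating $v\,s(t/v)$ and using $h(x)=s(x)+xs'(x)$. This proves $\Phi=\Psi$.

The two upper bounds follow from $h(x)\le x^2/2$ and $h(x)\le2x$. For the last claim, $h(x)/(2x^2)-\mathbb 1\{x\ge1\}/x$ is integrable on $(0,\infty)$. Substituting $x=t/v$ gives

$$
\Psi(r)=\inf_{t>0}\left\{\frac r{2t}+\log_+\frac{\min(t,\alpha_1)}{\alpha_0}\right\}+O(1).
$$

For $\alpha_0\le r\le\alpha_1$, the expression in braces equals $\log(r/\alpha_0)+1/2$ at $t=r$. It is never below $\log(r/\alpha_0)$, because $y/2\ge\log y$. ∎

## E PROOF OF THEOREM 3.2

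(i) Choose $m\in\mathcal S$ with $T_r(m)<\alpha$. The set of pairs

$$\big(\mathbb P(A=1),\ \mathbb E[A(m(Z)-\alpha)]\big),\qquad I(A;Y\mid X)\le r,$$

is compact and convex, and is disjoint from $[\delta,\infty)\times[0,\infty)$. So there is a linear form $\phi$ that is at most $b_1$ on the first set and at least $b_2>b_1$ on the second.

Put $\ell(a,z)=a\,\phi(1,m(z)-\alpha)$. Return $m$ if

$$\max_{G\in\mathcal G_n}\frac1n\sum_i\ell(\mathbb 1_G(X_i),Z_i)\le\frac{b_1+b_2}2,$$

and return $0$ otherwise. Under $P$, the maximum has mean at most $b_1$ by Lemma A.1(b). The bounded differences inequality shows that $m$ is returned with probability tending to one.

Now take any distribution and any $G\in\mathcal G_n$ of mass at least $\delta$. If $\mathbb E[m\mid X\in G]\le\alpha$, the guarantee for $G$ holds. Otherwise $\mathbb E\,\ell(\mathbb 1_G(X),Z)\ge b_2$. By Hoeffding's inequality, $m$ is then returned with probability at most $\alpha$ once $n\ge n_0$, where $n_0$ does not depend on the distribution or on $G$. The guarantee holds in this case too. For $n<n_0$, always return $0$.

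(ii) Multiplying $A$ by an independent Bernoulli variable preserves $\mathbb E[m\mid A=1]$ and does not increase information. We may therefore impose $\mathbb P(A=1)=\delta$ in the definition of $T_r$. The minimax theorem, applied to $\overline{\mathcal S}$ and these channels, gives one channel with $\mathbb E[A\,m(Z)]\ge c\delta$ for all $m\in\mathcal S$.

Fix $c_1\in(\alpha,c)$. Mixing this channel slightly with the constant $A=1$ gives a channel $Q$ such that

$$I(Q)<r,\qquad\mathbb P(A=1)>\delta,\qquad\mathbb E[m(Z)\mid A=1]\ge c_1\ \text{ for all }m\in\mathcal S.$$

Apply Lemma A.2 with $B=\lfloor nr/\log2\rfloor$, $t=n(I(Q)+r)/2$ and $\zeta=1/n$. The variable $\log w$ is integrable, so the law of large numbers gives $\Delta\to0$. By Lemma A.2(a), the sets $\{\pi_\theta=1\}$ have mass at least $\delta$ for large $n$. Take them as $\mathcal G_n$.

Validity gives $\mathbb E_{P_\theta}[\pi_\theta(X)(\hat m(Z)-\alpha)]\le0$ for each $\theta$. Averaging and using Lemma A.2(b), we obtain

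$$\mathbb E[\hat m(Z)\mid A=1]\le\alpha+o(1),$$

uniformly over valid procedures. Hence the average menu lies outside $\mathcal S$ for large $n$, and $\mathbb P(\hat m\in\mathcal S)\le\alpha/c_1+o(1)$.

(iii) If $\mathbb P(A=1)=\delta$ and $\mathbb E[m(Z)\mid A=1]=b$, then $I(A;m(Z))$ equals

$$j(b)=H_2(p)-\delta H_2(b)-(1-\delta)H_2\!\left(\frac{p-\delta b}{1-\delta}\right).$$

This function is continuous and strictly increasing on $[p,\min(1,p/\delta)]$. That interval contains $\alpha$ in its interior, and $j(\alpha)=J(p)$.

Generating $A$ from $m(Z)$ alone gives $I(A;Y\mid X)\le j(b)$. If $r>J(p)$, some $b>\alpha$ is therefore attainable. If $m(Z)$ is independent of $X$, every such channel satisfies $I(A;Y\mid X)\ge j(b)$, so $r<J(p)$ forces $T_r(m)<\alpha$. ∎
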